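# The Envelope Chain of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

For each pair of states of a finite Markov decision process (MDP), take the largest expected hitting time that a policy can produce. Different targets call for different policies. We prove that the resulting table, whenever it is finite, is nevertheless the exact hitting-time table of a single Markov chain. The same holds for hitting costs and for least expected visits. It fails for the smallest hitting times, which define the diameter.

This *envelope* chain also runs inside every trajectory. A randomized online rule marks some of the steps so that the marked states follow the envelope, however the actions are chosen. We deduce a coupling of all algorithms that is maximal at all times simultaneously, a generic chaining bound on the cover time of any algorithm, and a sharper bound for average-reward policy iteration.

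## 1 Introduction

Hitting times play two roles in Dai's thesis [Dai23]. For a Markov chain, the table of expected first return times is a complete model, since a classical identity [KS60] recovers the transition matrix from it [Dai23, Section 2.7]. For an MDP, such tables are optimized over policies one entry at a time. This gives the diameter [JOA10] and the maximum expected hitting cost [Dai23, Chapter 3].

We ask what happens when the two ideas are combined. *Is the optimized table of an MDP still a model of something?*

There is little reason to expect so. Each column comes from a different policy, and inverting the table could produce negative probabilities. Indeed, the table behind the diameter need not belong to any chain, and neither need the entrywise maximum of the tables of two chains (Section 5). For the maximum over all policies of an MDP, however, the answer is yes.

This article makes three contributions.

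- We show that one Markov reward process, the *envelope*, reproduces all worst-case hitting costs of an MDP at once (Theorem 4.1).
- We extract the envelope online from the trajectory of an arbitrary, unknown algorithm (Theorem 4.3). Applied in space and time, this extends the maximal coupling theorem from finite Markov chains to all finite MDPs (Theorem 4.5).
- We extend the Ding–Lee–Peres upper bound on cover times to adaptively controlled chains (Theorem 4.6). We also improve a min–max to a max–min in the Akian–Gaubert bound for policy iteration in MDPs (Corollary 4.7).

All proofs are in Appendix A.

## 2 Related works

**Extremal hitting times.** Krak, T'Joens and De Bock [KTD19] show that lower and upper hitting times of an imprecise Markov chain are the same over homogeneous chains as over history-dependent processes. Their target is fixed, and the extremal chain depends on it. Our chain serves all single-state targets together and generally lies outside the given family.

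**Canonical forms.** Our closest algebraic antecedent is the canonical form of a matrix with the generalized P-property, which Morris [Mor12] uses to minimize a discount factor (see also [Kla14, Section 3]). Our matrix $B$ is a form of this kind, and we claim no novelty for its sign pattern or for its rescaling to a discounted MDP. Batra [Bat26] studies the related question of which kernels share their optimal actions. To our knowledge, neither the chain that realizes the extremal tables nor its embedding in trajectories has appeared before.

**Stopping and coupling.** Our marking rule nests copies of the local stopping rule for a Markov chain [Pit77, LW95]. Splitting [AN78, Num78] creates regeneration from a component that several transition laws have in common. Theorem 4.5 extracts the largest common component at every lag simultaneously. It contains the finite-state maximal coupling of Griffeath and Pitman [Gri75, Pit76] as a special case.

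**Cover times.** The argument of Matthews [Mat88], or the union bound in [Dai23, Section 2.5.3], bounds the cover time by the largest hitting time times a logarithm. Ding, Lee and Peres [DLP12] determine its order for reversible chains. Once we have reduced to a single chain, we follow their upper bound and the local time estimate of [KKLV00].

## 3 Preliminaries

### 3.1 Markov decision processes

An MDP has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$. We write its kernel as an $SA\times S$ matrix $P$, and let $J$ be the $SA\times S$ matrix with $J(s,a;y)=\mathbb 1[s=y]$.

A *policy* is a map $\pi:\mathcal S\to\mathcal A$. An *algorithm* may randomize and use the whole history. A superscript $\pi$ selects the rows $(s,\pi(s))$, so $J^\pi=I$. Functions are column vectors, measures are row vectors, and $e_y$ is the indicator of $y$.

Fix costs $c:\mathcal S\times\mathcal A\to(0,\infty)$. The choice $c=1$ counts steps. The choice $c=r_{\max}-\bar r$, when positive, gives the hitting costs of [Dai23]. Let $H_y=\inf\{t\ge0:S_t=y\}$ and $H_y^+=\inf\{t>0:S_t=y\}$.

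**Definition 3.1 (Unavoidable states).** A state $y$ is *unavoidable* if $\mathbb E_s^\pi[H_y]<\infty$ for all $s$ and $\pi$. We denote the set of such states by $\mathcal U$.

**Assumption 3.2.** There is a state $z\in\mathcal U$.

Under this assumption each policy has one recurrent class, and $\mathcal U$ is the intersection of these classes. If every policy is irreducible, then $\mathcal U=\mathcal S$. Any discounted MDP satisfies the assumption once discounting is modeled as absorption in an extra state.

### 3.2 Worst-case tables

For an unavoidable state, we record how costly a policy can make the wait for it. For any other state, we record how rarely a policy can visit it:
$$
Y(s,y):=\max_\pi\mathbb E_s^\pi\sum_{t<H_y^+}c(S_t,A_t)\quad(y\in\mathcal U),\qquad
N(s,y):=\min_\pi\mathbb E_s^\pi\sum_{t\ge0}\mathbb 1[S_t=y]\quad(y\notin\mathcal U).
$$
Put $\rho_y:=Y(y,y)$ and $G(s,y):=Y(s,y)\mathbb 1[s\ne y]$. We write $Y_y,G_y,N_y$ for the columns.

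Each $y\notin\mathcal U$ is transient under some policy, so $N_y$ is finite and $N(z,y)=0$. Standard dynamic programming [BT91; Put94, Chapter 7] shows that algorithms do no better than policies, and that
$$
Y(s,y)=\max_a\,(c+PG_y)(s,a),\qquad N(s,y)=\mathbb 1[s=y]+\min_a\,(PN_y)(s,a).\tag{1}
$$

**Definition 3.3 (Slack matrix).** The $SA\times S$ matrix $\Gamma$ has entries
$$
\Gamma(s,a;y):=\begin{cases}\big[Y(s,y)-(c+PG_y)(s,a)\big]/\rho_y,&y\in\mathcal U,\\[2pt] \mathbb 1[s=y]+(PN_y)(s,a)-N(s,y),&y\notin\mathcal U.\end{cases}
$$
We set $B:=J-\Gamma$.

By (1), $\Gamma\ge0$, and for each $y$ there is a policy $\pi_y$ with $\Gamma^{\pi_y}e_y=0$.

## 4 Main results

### 4.1 The envelope

**Theorem 4.1 (Envelope).** *Under Assumption 3.2, there is a unique pair $(Q,w)$, with $Q$ a stochastic matrix on $\mathcal S$ and $w>0$, such that the chain $(X_k)$ with kernel $Q$ satisfies, for every $s$,*
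$$
\mathbb E_s\sum_{k<H_y^+}w(X_k)=Y(s,y)\quad(y\in\mathcal U),\qquad
\mathbb E_s\sum_{k\ge0}\mathbb 1[X_k=y]=N(s,y)\quad(y\notin\mathcal U).
$$
*Moreover, $w(s)\ge\max_a c(s,a)$, every $B^\pi$ is invertible, and*
$$
Bw=c,\qquad BQ=P-\Gamma.\tag{2}
$$

We call $(Q,w)$ the *envelope* of the MDP. By (2), it can be computed from $S$ planning problems and one matrix inversion.

**Corollary 4.2 (Hitting times and discounted visits).**

*(a) If every policy is irreducible, there is a unique Markov chain $\bar P$ on $\mathcal S$ with*
$$
\mathbb E_s^{\bar P}[H_y]=\max_\pi\mathbb E_s^\pi[H_y]\qquad\text{for all }s,y.
$$
*It is $\bar P=I+\operatorname{diag}(w)^{-1}(Q-I)$, where $(Q,w)$ is the envelope for $c=1$.*

*(b) For every finite MDP and $\gamma\in[0,1)$, the entrywise minimum of $(I-\gamma P^\pi)^{-1}$ over policies equals $(I-Q^\circ)^{-1}$ for a substochastic matrix $Q^\circ$.*

Every general fact about hitting-time tables therefore holds for worst-case hitting times. For instance, the random target lemma [AF02] gives a distribution of targets whose average worst-case hitting time is the same from every start. Likewise, the sums $G(s,y)+G(y,s)$ are squared Euclidean distances, because the commute times of every irreducible chain are [DS11].

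*Remark.* The envelope commutes with potential-based shaping [NHR99]. Replacing $c$ by a positive $c+(J-P)\varphi$ adds $\varphi(s)-\varphi(y)$ to $Y(s,y)$. This leaves $\Gamma$ and $Q$ unchanged and turns $w$ into $w+(I-Q)\varphi$.

### 4.2 The envelope inside a trajectory

The envelope can be observed while an unknown algorithm is acting. Define
$$
\beta(s,a;x):=\frac{Q(s,x)}{Q(s,x)+\Gamma(s,a;x)},\qquad\text{with }0/0:=1.
$$

> **Algorithm 1 (Marking rule).** Start with an empty stack and mark time $0$. For $t=0,1,\dots$:
>
> 1. Push $(S_t,A_t)$ onto the stack and observe $x=S_{t+1}$.
> 2. While the stack is nonempty, let $(s,a)$ be its top. With probability $\beta(s,a;x)$ pop it, and otherwise exit this while loop.
> 3. If the stack is empty, mark time $t+1$.

Let $0=\sigma_0<\sigma_1<\cdots$ be the marked times. Let $\mathcal H_t$ be the history up to $S_t$, including the coins tossed so far.

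**Theorem 4.3 (Embedding).** *Under Assumption 3.2, for every algorithm, all $\sigma_k$ are almost surely finite and*
$$
\mathbb P\big[S_{\sigma_{k+1}}=y\mid\mathcal H_{\sigma_k}\big]=Q(S_{\sigma_k},y),\qquad
\mathbb E\Big[\sum_{\sigma_k\le t<\sigma_{k+1}}c(S_t,A_t)\,\Big|\,\mathcal H_{\sigma_k}\Big]\le w(S_{\sigma_k}).
$$
*The inequality is an equality if $\mathcal U=\mathcal S$.*

The marked states thus form a Markov chain whose law the algorithm cannot influence. This also explains how one chain matches every column. Under a worst-case policy for $y$, Theorems 4.1 and 4.3 force every visit to $y$ to be marked. Other policies only add unmarked visits.

**Corollary 4.4 (Comparison).** *Under Assumption 3.2, let $\mathcal C\subseteq\mathbb N^{\mathcal S}$ be closed upward, and let $T$ be the first time that the vector of visit counts lies in $\mathcal C$. For every algorithm and start $s$,*
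$$
\mathbb E_s\sum_{t<T}c(S_t,A_t)\le\mathbb E_s^Q\sum_{k<T}w(X_k).
$$

This covers hitting a set, visiting every state, and collecting a prescribed number of loops at each state, as the loop estimator of [Dai23] requires.

### 4.3 Maximal coupling of all algorithms

The next result needs no assumption on the MDP. Let $M_t(s,y)$ be the minimum of $\mathbb P_s[S_t=y]$ over all algorithms. Define matrices $F_1,F_2,\dots$ by the renewal equations
$$
M_0=I,\qquad M_t=\sum_{k=1}^tF_kM_{t-k}.\tag{3}
$$

**Theorem 4.5 (Maximal coupling).** *In every finite MDP, $F_k\ge0$ and $\sum_kF_k\mathbf 1\le\mathbf 1$. There is one online marking rule, with $\sigma_0=0$, such that under every algorithm*
$$
\mathbb P\big[\sigma_{i+1}=\sigma_i+k,\ S_{\sigma_{i+1}}=y\mid\mathcal H_{\sigma_i}\big]=F_k(S_{\sigma_i},y)\qquad\text{on }\{\sigma_i<\infty\}.
$$
*Consequently, any countable family of algorithms started at $s$ has a coupling in which*
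$$
\mathbb P[\text{all of them are at $y$ at time $t$}]\ge M_t(s,y)\qquad\text{for all $t$ and $y$}.
$$

If the family contains a minimizer for each $(t,y)$, no coupling can exceed this probability at any $(t,y)$.

To recover the classical theorem, let the only decision be an initial choice between two states of a Markov chain. After the first positive mark, every time is marked. That mark is then a maximal coupling time.

### 4.4 Cover times

Let $c=1$ and $\mathcal U=\mathcal S$, and let $C=\max_yH_y$ be the cover time. For the metric $d(s,y):=\sqrt{G(s,y)+G(y,s)}$, define Talagrand's functional [Tal14]
$$
\gamma_2(d):=\inf\max_y\sum_{k\ge0}2^{k/2}d(y,T_k).
$$
The infimum is over sets $T_k\subseteq\mathcal S$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$.

**Theorem 4.6 (Cover time of any algorithm).** *For every algorithm and start $s$,*
$$
\mathbb E_s[C]\le\mathbb E_s^{\bar P}[C]\le3600\,\gamma_2(d)^2.
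$$

The first inequality is the best possible bound in terms of $G$, because $\bar P$ is itself a one-action MDP with table $G$.

The second bound is always $O(\max G\cdot\log S)$, and it is $O(\max G)$ when $d$ has bounded doubling dimension. It is tight up to a constant for every reversible chain [DLP12].

### 4.5 Policy iteration

Let $c=1$. For the average reward criterion, Akian and Gaubert [AG13, Corollary 15] bound the iterations of Howard's policy iteration by $O(SA\,K\log K)$, where $K=\min_{y\in\mathcal U}\max_sY(s,y)$. Their result also covers games. For MDPs, the envelope lets each state use its own target.

**Corollary 4.7 (Policy iteration).** *Under Assumption 3.2, for any rewards, Howard's average-reward policy iteration, with ties resolved in favor of the current action, changes the policy at most $S(A-1)(1+W\log W)$ times, where*
$$
W:=\max_sw(s)\le\max_s\min_{y\in\mathcal U}Y(s,y)\le K.
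$$

The gap can be large. Consider a controlled queue on $\{0,\dots,n\}$ that moves by at most one per step. Suppose that every action gives each neighbor positive probability, and has drift at most $-\delta$ at every $s\ge1$.

Optional stopping gives $Y(s,s-1)\le1/\delta$ and $Y(0,0)\le1+1/\delta$. Thus $W\le1+1/\delta$, while $K\ge n/2$. For fixed $\delta$, the bound drops from order at least $n^2A\log n$ to $O(nA)$.

## 5 Additional results

### 5.1 An example with two dice

A token moves along the integers from $0$, by $1$ or $2$ at each step. Before each move, the player sets the probability of a $2$ to either $1/2$ or $3/4$. Let $u_n$ be the least probability of landing on $n$, with $u_{-1}=0$ and $u_0=1$.

By (1), the differences $u_n-u_{n-1}$ are multiplied alternately by $-3/4$ and $-1/2$. Hence
$$
\sum_{n\ge0}u_nx^n=\frac{1-3x/4}{(1-x)(1-3x^2/8)}=\frac1{1-\sum_kf_kx^k},
$$
where $f_1=\frac14$, $f_2=\frac9{16}$ and $f_k=\frac1{16}\left(\frac34\right)^{k-2}$ for $k\ge3$.

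On any finite board, with absorption past its end, the envelope rolls the die $f$. This die has unbounded support, so it is not a mixture of the two available dice. However the player chooses, Algorithm 1 marks visited squares that form a renewal process with increments distributed as $f$.

### 5.2 Best-case hitting times

The hitting times $h$ of an irreducible chain satisfy $h(s,y)>\mathbb P_s[H_{y'}<H_y]\,h(y',y)$ for distinct $s,y,y'$. Exchanging $y$ and $y'$ and adding gives
$$
\frac{h(s,y)}{h(y',y)}+\frac{h(s,y')}{h(y,y')}>1.\tag{4}
$$

Consider three states $s,y,y'$. The two actions at $s$ lead to $(y,y')$ with probabilities $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Each of $y,y'$ returns to $s$ with probability $\frac15$ and otherwise stays put.

The smallest hitting times of $y$ are $3$ from $s$ and $8$ from $y'$, and symmetrically for $y'$. They violate (4), so the table that defines the diameter belongs to no chain.

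The largest hitting times are $19$ and $24$. They are realized by $\bar P(s,y)=\bar P(s,y')=\frac1{14}$ and $\bar P(s,s)=\frac67$, with the other rows unchanged.

### 5.3 Families without recombination

Take the cycle $s\to y\to y'\to s$, modified to stay at $y'$ with probability $3/4$. Take also its image under exchanging $y$ and $y'$. For the entrywise maximum of their two tables, the left side of (4) is $2/5+2/5<1$. Theorem 4.1 therefore relies on the freedom to choose actions separately at each state.

## 6 Discussions

Regenerative methods such as the loop estimator assume a fixed policy. Theorems 4.3 and 4.5 identify a Markov structure that survives arbitrary changes of policy and attains every worst-case bound for a single state.

Two limitations remain. The marking rule needs the transition kernel, and we have not studied how it degrades with an estimated one. Also, the comparison can be strict for sets. In Section 5.2, every algorithm hits $\{y,y'\}$ from $s$ in one step, whereas $\bar P$ takes seven on average. Accordingly, we do not claim that Theorem 4.6 is tight for each individual MDP.

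## References

- [AF02] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.
- [AG13] M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.
- [AN78] K. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. AMS* 245, 1978.
- [Bat26] N. Batra. From optimal actions to world models: identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.
- [BT91] D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16, 1991.
- [Dai23] F. Z. Dai. *On Reward Structures of Markov Decision Processes*. arXiv:2308.14919.
- [DLP12] J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. Math.* 175, 2012.
- [DS11] P. Doyle and J. Steiner. Commuting time geometry of ergodic Markov chains. Preprint, 2011.
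- [Gri75] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrsch. verw. Gebiete* 31, 1975.
- [JOA10] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.
- [KKLV00] J. Kahn, J. H. Kim, L. Lovász and V. Vu. The cover time, the blanket time, and the Matthews bound. *FOCS*, 2000.
- [Kla14] L. Klaus. A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827.
- [KS60] J. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.
- [KTD19] T. Krak, N. T'Joens and J. De Bock. Hitting times and probabilities for imprecise Markov chains. arXiv:1905.08781.
- [LW95] L. Lovász and P. Winkler. Efficient stopping rules for Markov chains. *STOC*, 1995.
- [Mat88] P. Matthews. Covering problems for Markov chains. *Ann. Probab.* 16, 1988.
- [Mor12] W. D. Morris. Efficient computation of a canonical form for a matrix with the generalized P-property. *Math. Program.* 135, 2012.
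- [NHR99] A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- [Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. verw. Gebiete* 43, 1978.
- [Pit76] J. Pitman. On coupling of Markov chains. *Z. Wahrsch. verw. Gebiete* 35, 1976.
- [Pit77] J. Pitman. Occupation measures for Markov chains. *Adv. Appl. Probab.* 9, 1977.
- [Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- [Sch16] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41, 2016.
- [Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## Appendix A: Detailed proofs

### A.1 Proof of Theorem 4.1

Since $Y_y=G_y+\rho_ye_y$, Definition 3.3 says that
$$
\rho_yBe_y=c-(J-P)G_y\quad(y\in\mathcal U),\qquad Be_y=(J-P)N_y\quad(y\notin\mathcal U).\tag{5}
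$$

*Step 1: every $B^\pi$ has a nonnegative inverse.* Let $\mu$ be the stationary distribution of $P^\pi$. By (5), $\mu B^\pi e_y$ equals $\mu c^\pi/\rho_y>0$ for $y\in\mathcal U$, and equals $0$ otherwise.

Let $\nu(x):=\sum_s\mathbb E_s^\pi\sum_{t<H_z}\mathbb 1[S_t=x]$. Telescoping along each path gives $\nu(I-P^\pi)=\sum_s(e_s-e_z)^\top$. For $y\notin\mathcal U$ we therefore have
$$
\nu B^\pi e_y=\sum_s\big(N(s,y)-N(z,y)\big)\ge N(y,y)\ge1.
$$

Take $\ell:=\nu+b\mu$ with $b$ large. Then every entry of $\ell B^\pi$ is positive. So is every entry of $\ell$, because $\nu\ge1$ off $z$ and $\mu(z)>0$. Thus $\ell\Gamma^\pi<\ell$ entrywise, and $\Gamma^\pi$ has spectral radius below one. Hence $(B^\pi)^{-1}=\sum_{k\ge0}(\Gamma^\pi)^k\ge I$.

*Step 2: construction.* The space
$$
\mathcal V:=\{\theta c-(J-P)v:\theta\in\mathbb R,\ v\in\mathbb R^{\mathcal S}\}
$$
has dimension at most $S$, because $(J-P)\mathbf 1=0$. It contains the $S$ columns of $B$ by (5), and they are independent by Step 1. So they form a basis, and there are unique $w$ and $Q$ with
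$$
c=Bw,\qquad J-P=B(I-Q).\tag{6}
$$
These equations are equivalent to (2).

Applying the second to $\mathbf 1$ gives $Q\mathbf 1=\mathbf 1$. For every $\pi$, the first gives $w=(B^\pi)^{-1}c^\pi\ge c^\pi$. To see that $Q\ge0$, read column $y$ of $BQ=P-\Gamma$ on the rows of $\pi_y$, where $\Gamma e_y$ vanishes:
$$
Qe_y=(B^{\pi_y})^{-1}P^{\pi_y}e_y\ge0.
$$

*Step 3: the tables.* Substituting (6) in (5) and canceling $B$ yields
$$
Y_y=w+QG_y\quad(y\in\mathcal U),\qquad N_y=e_y+QN_y\quad(y\notin\mathcal U).\tag{7}
$$
Iterating the first equation gives, for $n\ge1$,
$$
Y(s,y)=\mathbb E_s\Big[\sum_{k<H_y^+\wedge n}w(X_k)+G(X_{H_y^+\wedge n},y)\Big].
$$
As $w>0$ and $G\ge0$, the time $H_y^+$ has finite mean. Letting $n\to\infty$ proves the claim for $Y$.

Iterating the second equation shows that $N(s,y)$ is at least the expected total number of visits of $X$ to $y$. Stopping the iteration at $H_z$, where $N(z,y)=0$, shows that it equals the expected number of visits before $H_z$. Together these prove the claim for $N$.

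*Step 4: uniqueness.* Consider the following $S+1$ vectors of $\mathbb R\times\mathbb R^{\mathcal S}$:
$$
(1,G_y)\ \text{ for }y\in\mathcal U,\qquad(0,N_y)\ \text{ for }y\notin\mathcal U,\qquad(0,\mathbf 1).\tag{8}
$$
The map $(\theta,v)\mapsto\theta c-(J-P)v$ sends the first $S$ to nonzero multiples of the columns of $B$, and the last to zero. Hence (8) is a basis.

Any pair $(Q,w)$ with the required tables satisfies (7), by conditioning on the first step. It also satisfies $Q\mathbf 1=\mathbf 1$. These equations fix the inner product of $(w(s),Q(s,\cdot))$ with every vector in (8). ∎

### A.2 Proof of Corollary 4.2

(a) Since $w\ge1$, the matrix $\bar P$ is stochastic. For $s\ne y$, (7) gives $(\bar PG_y)(s)=G(s,y)-1$. The iteration in Step 3 then shows that $G$ is the hitting-time table of $\bar P$.

Suppose that $P'$ also has this table. Then $(1,P'(s,\cdot)-e_s^\top)$ is orthogonal to all vectors in (8) except possibly $(1,G_s)$. This determines it up to a scalar, and its first coordinate fixes the scalar.

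(b) Add an absorbing state $z$ that is entered with probability $1-\gamma$ at every step. Then $\mathcal U=\{z\}$, and on the original states $N$ is the entrywise minimum in question. Let $Q^\circ$ be the restriction of $Q$ to these states. Since $N(z,\cdot)=0$, (7) reads $N=I+Q^\circ N$. ∎

### A.3 Proof of Theorem 4.3

We first show that one MDP step can be completed to one envelope step by running the envelope for a while. The stack then implements those envelope steps recursively.

**Lemma A.1 (Completing one step).** *Fix $e=(s,a)$. Run the chain $Q$ from $X_0\sim P(e;\cdot)$, stopping at each time $k\ge0$ with probability $\beta(e;X_k)$. The stopping time $\zeta$ is almost surely finite, $X_\zeta\sim Q(s,\cdot)$, and*
$$
c(e)+\mathbb E\sum_{k<\zeta}w(X_k)\le w(s).
$$
*If $\mathcal U=\mathcal S$, then equality holds and $\zeta$ has finite mean from every start.*

*Proof.* Write $p=P(e;\cdot)$, $q=Q(s,\cdot)$ and $g=\Gamma(e;\cdot)$. Row $e$ of (2) is
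$$
c(e)+gw=w(s),\qquad q+g=p+gQ.
$$
Let $D=\operatorname{diag}(1-\beta(e;\cdot))$ and $m=q+g$. Then $mD=g$, so $m=p+mDQ$.

The expected numbers of visits during $0\le k\le\zeta$ form the vector $m'=\sum_kp(DQ)^k$. This is the least nonnegative solution of the same equation, so $m'\le m$. In particular, $\zeta$ is almost surely finite.

The law of $X_\zeta$ is $m'(I-D)\le q$. Both sides are probability vectors, so they are equal. The expected cost before $\zeta$ is $m'Dw\le gw$.

If $\mathcal U=\mathcal S$, then $Q$ is irreducible by Theorem 4.1. Since $D\ne I$, the spectral radius of $DQ$ is below one. So $m'=m$, and $\zeta$ has finite mean from every start. ∎

*Proof of the theorem.* At a marked time the stack is empty, and the continuation of an algorithm is again an algorithm. It therefore suffices to treat $\sigma:=\sigma_1$ from a fixed $S_0$.

Fix $\theta\in\{0,1\}$ and use the convention $0\cdot\infty=0$. For $f:\mathcal S\to[0,\infty]$, define
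$$
Lf:=\theta w+Qf,\qquad V_ef(x):=\mathbb E_x\Big[\theta\sum_{k<\zeta}w(X_k)+f(X_\zeta)\mathbb 1[\zeta<\infty]\Big],
$$
where $\zeta$ is the stopping rule for $e=(s,a)$. Conditioning on the first coin gives (9), and Lemma A.1 gives (10):
$$
V_ef(x)=\beta(e;x)f(x)+(1-\beta(e;x))\,LV_ef(x),\tag{9}
$$
$$
\theta c(e)+P(e;\cdot)V_ef\le Lf(s).\tag{10}
$$

Fix a finite $f\ge0$. For a stack $\kappa=(e_1,\dots,e_j)$, listed from bottom to top, let $f_\kappa:=V_{e_j}\cdots V_{e_1}f$. Let $\kappa_t$ be the stack just before $(S_t,A_t)$ is pushed. Set
$$
\Psi_t:=\begin{cases}Lf_{\kappa_t}(S_t),&t<\sigma,\\ f(S_\sigma),&t\ge\sigma.\end{cases}
$$

Suppose that $t<\sigma$ and that the while loop is entered with stack $\kappa$ and $S_{t+1}=x$. We claim that the mean of $\Psi_{t+1}$ over the coins is $f_\kappa(x)$, and argue by induction on the height of $\kappa$.

- If $\kappa$ is empty, time $t+1$ is marked and $\Psi_{t+1}=f(x)$.
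- Otherwise write $\kappa=(\kappa',e)$. With probability $\beta(e;x)$ we pop and obtain $f_{\kappa'}(x)$ on average. With the remaining probability we exit and obtain $Lf_\kappa(x)$. By (9), the mean is $f_\kappa(x)$.

Thus on $\{t<\sigma\}$, with $e=(S_t,A_t)$,
$$
\begin{aligned}
\mathbb E[\theta c(e)+\Psi_{t+1}\mid\mathcal H_t,A_t]
&=\theta c(e)+P(e;\cdot)V_ef_{\kappa_t}&&\triangleright\text{ by the claim}\\
&\le Lf_{\kappa_t}(S_t)=\Psi_t.&&\triangleright\text{ by (10)}
\end{aligned}
$$
So $\Psi_t+\theta\sum_{u<t\wedge\sigma}c(S_u,A_u)$ is a nonnegative supermartingale with a finite initial value. Fatou's lemma gives
$$
\mathbb E\Big[\theta\sum_{t<\sigma}c(S_t,A_t)+f(S_\sigma)\mathbb 1[\sigma<\infty]\Big]\le\theta w(S_0)+Qf(S_0).
$$

Taking $\theta=1$ and $f=0$ proves the cost bound. Since $\min c>0$, it also shows that $\mathbb E[\sigma]<\infty$. Taking $\theta=0$ and $f=e_y$ gives $\mathbb P[S_\sigma=y]\le Q(S_0,y)$. Both sides sum to one over $y$, so they are equal.

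Finally, let $\mathcal U=\mathcal S$, $\theta=1$ and $f=0$. Then (10) is an equality, so the supermartingale is a martingale. By Lemma A.1, each $V_e$ raises the supremum of a function by at most a constant. The stack $\kappa_t$ has height at most $t$, so for some constant $b$,
$$
\Psi_t\le b(t+1)\mathbb 1[t<\sigma]\le b\,\sigma\,\mathbb 1[t<\sigma].
$$
Hence $\mathbb E[\Psi_t]\to0$, and the expected cost equals $w(S_0)$. ∎

### A.4 Proof of Corollary 4.4

Let $T'$ be the first index at which the visit counts of $X_k:=S_{\sigma_k}$ lie in $\mathcal C$. Marked visits are visits, so $T\le\sigma_{T'}$, where $\sigma_\infty=\infty$. The event $\{k<T'\}$ belongs to $\mathcal H_{\sigma_k}$. By Theorem 4.3,
$$
\mathbb E\sum_{t<T}c(S_t,A_t)\le\sum_k\mathbb E\Big[\mathbb 1[k<T']\sum_{\sigma_k\le t<\sigma_{k+1}}c(S_t,A_t)\Big]\le\mathbb E\sum_{k<T'}w(X_k),
$$
and $X$ has kernel $Q$. ∎

### A.5 Proof of Theorem 4.5

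Fix a horizon $n$. Form the MDP on the states $(s,t)$, $0\le t\le n$, in which time advances at every step and the last layer leads to an absorbing state $z$. Use unit costs. Then $\mathcal U=\{z\}$, and
$$
N\big((s,t),(y,t+k)\big)=M_k(s,y)\qquad(k\ge0),
$$
while $N$ vanishes for targets in earlier layers.

As in A.2, the restriction $Q^\circ$ of the envelope to the states other than $z$ solves $N=I+Q^\circ N$. The matrix $N$ is block triangular with identity diagonal blocks, so the solution is unique. Comparing with (3) gives
$$
Q^\circ\big((s,t),(y,t+k)\big)=F_k(s,y)\qquad(k\ge1),
$$
with all other entries zero. As $n$ is arbitrary, $F_k\ge0$ and $\sum_kF_k\mathbf 1\le\mathbf 1$.

Run Algorithm 1 in this MDP. At state $x$, a pair $(s,a)$ that was pushed $k$ steps earlier is popped with probability
$$
\frac{F_k(s,x)}{F_k(s,x)+(PM_{k-1})(s,a;x)-M_k(s,x)}.
$$
This does not depend on $n$, so it defines one rule on the infinite trajectory. Applying Theorem 4.3 for every $n$ gives the stated law of the marks.

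Let $Z_t=S_t$ if $t$ is marked, and $Z_t=*$ otherwise. The law of $Z$ is determined by $(F_k)$ and the start, so it is the same under all algorithms. The probabilities $\mathbb P_s[Z_t=y]$ obey the recursion (3), so they equal $M_t(s,y)$.

To build the coupling, first draw $Z$. Then draw the trajectory of each algorithm from its conditional law given $Z$. Almost surely, all trajectories are at $y$ whenever $Z_t=y$. ∎

### A.6 Proof of Theorem 4.6

The chain $\bar P$ waits at $s$ for a geometric time of mean $w(s)$ and then moves according to $Q$. Its expected cover time is therefore the expected cover cost of $(Q,w)$. Corollary 4.4 gives the first inequality.

For the second, assume $S\ge2$. We adapt the argument of [KKLV00, DLP12], giving the details because $\bar P$ need not be reversible. Run $\bar P$ in continuous time at rate one, which preserves expected hitting and cover times. Let $\mu$ be its stationary law, and let $L_y(t)$ be the time spent at $y$ up to $t$, divided by $\mu(y)$.

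*Two states.* Fix $u\ne v$ and put $\Delta=d(u,v)^2$. For every irreducible chain, $\mathbb E_u[L_u(H_v)]$ equals the commute time [AF02, Chapter 2], which here is $\Delta$. The same holds with $u$ and $v$ exchanged.

On the clock $L_u$, the excursions from $u$ that reach $v$ therefore form a Poisson process of rate $1/\Delta$. Each adds an independent exponential amount of mean $\Delta$ to $L_v$. Let $R_\ell$ be the total added by local time $\ell$. Then $\ell-R_\ell$ is a martingale, and for $b>0$,
$$
\mathbb E\,e^{b(\ell-R_\ell)}=\exp\Big(\ell b-\frac{\ell b}{1+b\Delta}\Big)\le e^{\ell b^2\Delta}.
$$
Fix $\theta,\lambda>0$ and apply Doob's inequality on $[0,\theta]$ with $b=\lambda/(2\theta\Delta)$. Except with probability $e^{-\lambda^2/(4\theta\Delta)}$,
$$
L_v(t)\wedge\theta\ge\big(L_u(t)\wedge\theta\big)-\lambda\qquad\text{for all }t.\tag{11}
$$

*Chaining.* Start at any state $o$ and write $g=\gamma_2(d)$. Take optimal sets $T_k$, equal to $\mathcal S$ for large $k$, and replace $T_0$ by $\{o\}$. The diameter of $d$ is at most $2g$, so now $\sum_k2^{k/2}d(y,T_k)\le3g$ for all $y$.

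Set $\theta=(21g)^2$. For each $k\ge1$, apply (11) to all distinct $u\in T_{k-1}$ and $v\in T_k$, with $\lambda=d(u,v)\sqrt{8\theta\,2^k}$. The total failure probability is at most
$$
\sum_{k\ge1}\big(2^{3/2}e^{-2}\big)^{2^k}<\tfrac14.
$$

Let $\tau$ be the time at which $L_o$ reaches $\theta$. Outside the failure event, chain (11) along the points of $T_0,T_1,\dots$ nearest to $y$. For every $y$, this gives
$$
L_y(\tau)\ge\theta-\sqrt{8\theta}\sum_{k\ge1}2^{k/2}\big(d(y,T_{k-1})+d(y,T_k)\big)\ge\theta-3(1+\sqrt2)\,g\sqrt{8\theta}>0.
$$

Kac's return time formula gives $\mathbb E[\tau]=\theta$, so $\mathbb P[\tau>4\theta]\le1/4$. From every start, the chain thus covers $\mathcal S$ within time $4\theta$ with probability at least $1/2$. By the Markov property, its expected cover time is at most $8\theta\le3600g^2$. ∎

### A.7 Proof of Corollary 4.7

By (7), $w(s)\le Y(s,y)$ for every $y\in\mathcal U$. This gives the bound on $W$.

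Let $r$ be the mean rewards. Policy iteration finds the gain $g$ and a bias $h$ of the current policy $\pi$. At every state it then maximizes the advantage $r-u$, where $u=g\mathbf 1+(J-P)h$. This $u$ belongs to $\mathcal V$ and satisfies $u^\pi=r^\pi$. It is the only such element of $\mathcal V$, because $B^\pi$ is invertible.

Now consider
$$
J-B\operatorname{diag}(w/W)=J\operatorname{diag}(1-w/W)+\Gamma\operatorname{diag}(w/W).
$$
This matrix is nonnegative. Since $Bw=\mathbf 1$, its rows sum to $\gamma':=1-1/W$. Write it as $\gamma'P'$ for a kernel $P'$.

The range of $J-\gamma'P'$ is $\mathcal V$. The advantage of $\pi$ in the discounted MDP $(P',r,\gamma')$ is therefore the same function $r-u$, and policy iteration makes identical choices in both MDPs.

With discount $\gamma'$, Howard's policy iteration changes the policy at most $S(A-1)\big(1+\frac1{1-\gamma'}\log\frac1{1-\gamma'}\big)$ times [AG13, Theorem 5; Sch16, Theorem 3]. Substituting $1/(1-\gamma')=W$ completes the proof. ∎
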